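\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\T}{\intercal}
\newcommand{\um}{\underline{m}}
\newcommand{\uF}{\underline{F}}

\begin{document}

\title{The sharp threshold for testing the equality of two large spiked covariance matrices with an unknown general bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two Gaussian samples whose covariance matrices are unknown, have a general spectrum and differ by a matrix of rank one. The dimension is proportional to the sample sizes and may exceed their sum. We find the limit of the best power that an orthogonally invariant test of equality can have. It depends on a single number $\kappa$, which is the squared size of the difference multiplied by an explicit $\chi^2$ divergence from the Mar\v{c}enko--Pastur law. The best power tends to one if $\kappa\ge1$. For close spikes with $\kappa<1$ it tends to the power against a normal shift of size $\{-\frac12\log(1-\kappa)\}^{1/2}$. One test, valid in finite samples and using no population quantity, is consistent whenever $\kappa>1$. The threshold is in general lower than that of the Fisher matrix, and it can be crossed when no sample covariance matrix has an outlier. The lower bound rests on a non-asymptotic regularity theorem for the marginals of Harish-Chandra--Itzykson--Zuber measures of full rank.
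\end{abstract}

\section{Introduction}

Deciding whether two populations have the same covariance matrix is one of the basic problems of multivariate analysis. When the dimension $p$ is comparable with the sample sizes $n_1$ and $n_2$, the common matrix cannot be estimated consistently, and it enters the problem as a nuisance parameter of dimension $p(p+1)/2$. \cite{lichen} proposed a test based on the Frobenius norm of the difference, and \cite{clx} one based on its largest entry. It is natural to ask how large a difference has to be before any test can find it.

For one sample, the spiked model of \cite{johnstone} gives a precise answer. A spike produces an outlying sample eigenvalue only above a critical value \citep{bbp,baiksilv}. \cite{omh} showed that below this value no invariant test is consistent, and computed the power envelope; see also \cite{pwbm}. These results assume that the remaining population eigenvalues are equal. For a general bulk, \cite{baiyao} separated the distant spikes, which produce outliers, from the close spikes, which do not. \cite{dobriban} found the best linear spectral statistic against close spikes when the bulk is known.

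For two samples, the sharp results concern the Fisher matrix $S_2^{-1}S_1$. Its phase transition was located by \cite{nadsilv} and \cite{wangyao}, and \cite{jo} obtained the power envelope of the tests based on its eigenvalues. These are the tests invariant under all invertible linear maps. This is a strong requirement: if $p\ge n_1+n_2$, the group acts transitively on data matrices of full rank, and only trivial tests satisfy it. \cite{zzpz} took another route, which is available for every ratio of $p$ to $n_1$ and $n_2$. They proved that distant sample spikes and linear spectral statistics are asymptotically independent under a general bulk, and combined the two into a test of the equality of two spiked covariance matrices. Their test, like those of Li and Chen and of the Fisher matrix, is invariant under rotations of the variables. To our knowledge, neither the detection threshold nor the optimal power of this class of tests has been known for a general bulk.

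This paper determines both for differences of rank one. Our contributions are as follows. We identify a number $\kappa$ such that consistent testing is possible for $\kappa\ge1$ and, for close spikes, impossible for $\kappa<1$. In the second case we exhibit a least favourable mixture of null distributions, prove that the log likelihood ratio is asymptotically normal and obtain the exact power envelope. We also construct one test which reaches the threshold with no knowledge of the population.

The main difficulty is the lower bound. Averaging over the unknown eigenvectors gives a Harish-Chandra--Itzykson--Zuber (HCIZ) integral of full rank. The general asymptotics of such integrals \citep{gz} have errors $e^{o(n^2)}$, whereas the likelihood ratio is needed up to a factor $1+o(1)$. We do not evaluate the integral. A convexity argument shows that the posterior density of the signal direction changes by at most $e^{o(n)}$ under rotations that mix sample eigenvectors with nearby eigenvalues. Together with a sign symmetry and a bound on the $L_6$ norm of the signal in the sample eigenbasis, this gives the second moment of the likelihood ratio with its exact constant.

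Several ingredients are borrowed. Conditioned second moments were used for spiked models by \cite{pwbm}. The identification of a likelihood ratio through cycle statistics follows \cite{janson} and \cite{banma}. The overlap kernel in \eqref{phi} is that of \cite{lp}, and calibration by random rotations is classical \citep{langsrud}. Related thresholds in other rotationally invariant models have been studied by \cite{maillard} and \cite{barbier}.

Section 2 states the results and Section 3 works out examples. Sections 4--6 contain the proofs, and the Appendix proves the $L_6$ bound.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Phi$ is the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$. A Haar matrix is a uniformly distributed orthogonal matrix. The constant $C$ does not depend on $n$ and may change between occurrences.

\section{The main results}

Let $Y=(Y_1,Y_2)$ be a $p\times n$ matrix with independent columns, where $n=n_1+n_2$ and the $n_k$ columns of $Y_k$ have law $N(0,\Sigma_k)$. We test
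\[
H_0:\Sigma_1=\Sigma_2,
\]
with the common value unspecified. Let $\Sigma=(n_1\Sigma_1+n_2\Sigma_2)/n$ be the pooled covariance matrix. Any two positive definite matrices whose difference has rank one can be written as
\begin{equation}\label{model}
\Sigma_k=\Sigma^{1/2}\{I+(d_{kn}-1)uu^\T\}\Sigma^{1/2},\qquad \|u\|=1,\qquad n_1d_{1n}+n_2d_{2n}=n.
\end{equation}
Denote the eigenvalues of $\Sigma$ by $t_1,\dots,t_p$, and the coordinates of $u$ in a corresponding orthonormal eigenbasis by $u_1,\dots,u_p$.

\subsection{The detection threshold and the optimal power}

\noindent\textbf{Assumption 1.} $p/n\to c\in(0,\infty)$ and $n_k/n\to\pi_k>0$ for $k=1,2$.

\noindent\textbf{Assumption 2.} All $t_i$ lie in a fixed interval $[C_0^{-1},C_0]$. The measures $p^{-1}\sum_i\delta_{t_i}$ and $\mu_n=\sum_iu_i^2\delta_{t_i}$ converge weakly to $H$ and $\mu$, respectively.

\noindent\textbf{Assumption 3.} $d_{kn}\to d_k>0$ for $k=1,2$, and $v:=\pi_1\pi_2(d_1-d_2)^2>0$.

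\medskip
The last assumption is needed only for the lower bound. As in \cite{baiyao}, put
\[
\psi'(\alpha)=1-c\int\frac{t^2}{(\alpha-t)^2}\,dH(t),
\]
where we allow the value $-\infty$.

\medskip
\noindent\textbf{Assumption 4.} All $\mu_n$ are supported in a fixed compact set $\mathcal K$ on which $\psi'<0$.

\medskip
This holds if $u$ is the eigenvector of a fixed close spike $\alpha$ with $\psi'(\alpha)<0$. It holds for every $u$ if the $t_i$ lie in a compact interval on which $H$ has a density bounded away from zero. Distant spikes in directions orthogonal to $u$ are allowed, and no regularity of the spectral edges is required.

Let $G=Y^\T Y/n$. Its limiting spectral distribution $\uF$ has the Stieltjes transform $\um=\um(z)$ determined on $\mathbb C^+$ by
\begin{equation}\label{mp}
z=-\frac1{\um}+c\int\frac{t}{1+t\um}\,dH(t).
\end{equation}
Define a second probability measure $\nu$ by
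\begin{equation}\label{nu}
\int\frac{d\nu(\lambda)}{\lambda-z}=\int\frac{\um(z)}{1+t\um(z)}\,d\mu(t).
\end{equation}
We shall see that $\nu$ describes how the vector of scores $Y^\T\Sigma^{-1/2}u$ is spread over the eigenvectors of $G$. Set
\begin{equation}\label{kappa}
\chi^2=\int\Big(\frac{d\nu}{d\uF}-1\Big)^2d\uF,\qquad \kappa=v\chi^2,
\end{equation}
with $\chi^2=\infty$ if $\nu$ is not absolutely continuous with respect to $\uF$.

Fix a level $a\in(0,1)$. The power envelope is
\[
\mathcal E_n(a)=\sup_{\phi}\ \inf_{O}\ E_{O\Sigma_1O^\T,\,O\Sigma_2O^\T}\,\phi(Y),
\]
where $\phi$ ranges over all tests of level $a$ for $H_0$, and $O$ over the orthogonal $p\times p$ matrices. Averaging a test over $O$ shows that $\mathcal E_n(a)$ is also the greatest power at $(\Sigma_1,\Sigma_2)$ of a level $a$ test with $\phi(OY)=\phi(Y)$ for all $O$.

\begin{Th}\label{main}
Suppose that Assumptions 1--3 hold.
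\begin{itemize}
\item[(i)] If $1\le\kappa\le\infty$, then $\mathcal E_n(a)\to1$.
\item[(ii)] If $\kappa<1$ and Assumption 4 holds, then
\[
\mathcal E_n(a)\to\Phi(\sigma-z_a),\qquad\text{where }\ \sigma=\big\{-\tfrac12\log(1-\kappa)\big\}^{1/2}.
\]
\end{itemize}
\end{Th}

\begin{Rem}
The imaginary part of \eqref{mp} gives $c\int t^2|t+1/\um|^{-2}dH<1$. Under Assumption 4 this keeps $-1/\um$ away from $\mathcal K$; see \eqref{away}. Stieltjes inversion then shows that $\nu$ has the bounded density
\begin{equation}\label{phi}
\varphi(\lambda)=\frac{d\nu}{d\uF}(\lambda)=\int\frac{d\mu(t)}{|1+t\um(\lambda+i0)|^2}\quad(\lambda>0),\qquad\varphi(0)=0.
\end{equation}
If instead $\mu$ has an atom at a distant spike, then $\nu$ has an atom outside the support of $\uF$, and $\kappa=\infty$.
\end{Rem}

Part (ii) comes from the following result. Let $Y$ follow \eqref{model}, and let $O$ and $V$ be independent Haar matrices of orders $p$ and $n$. Write $P$ for the law of $OY$ and $Q$ for the law of $OYV$.

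\begin{Th}\label{lr}
The law $Q$ is a mixture of distributions satisfying $H_0$. If Assumptions 1--4 hold and $\kappa<1$, then under $Q$
\[
\log\frac{dP}{dQ}\stackrel{D}\longrightarrow N(-\sigma^2/2,\ \sigma^2).
\]
In particular, $P$ and $Q$ are mutually contiguous.
\end{Th}

\begin{Rem}
The covariance matrices in the mixture $Q$ differ from rotations of $\Sigma$ by a matrix of rank one and norm $O_p(n^{-1/2})$. Hence knowing $H$ does not improve the power. The obstacle is that the eigenvectors are unknown.
\end{Rem}

\begin{Rem}
Gaussianity and the rank one assumption are both used in the proofs. We make no claim about the threshold for differences of higher rank.
\end{Rem}

\subsection{Tests that attain the threshold}

For a nonconstant polynomial $f$, let $A_f$ be the matrix $f(G)$, centred and scaled by a positive number so that $\tr A_f=0$ and $\tr A_f^2=n$. The matrix of sample labels
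\[
B=\diag\big(\sqrt{n_2/n_1}\,I_{n_1},\ -\sqrt{n_1/n_2}\,I_{n_2}\big)
\]
has the same normalization. For $j\ge1$ define
\[
T_j(f)=\tr(A_fB)^j-E_V\tr(VA_fV^\T B)^j,
\]
where $E_V$ integrates only over the Haar matrix $V$. Under $H_0$ the law of $G$ is invariant under orthogonal conjugation. Therefore the conditional null law of these statistics given the eigenvalues of $G$ does not involve $\Sigma$, and it can be simulated by drawing $V$. Put
\[
\varrho(f)=\sqrt{\pi_1\pi_2}\,(d_1-d_2)\,\frac{\int f\,d\nu-\int f\,d\uF}{\{\operatorname{Var}_{\uF}(f)\}^{1/2}}.
\]
By the Cauchy--Schwarz inequality, the Riesz representation theorem and polynomial approximation,
\begin{equation}\label{var}
\sup_f\varrho(f)^2=\kappa,
\end{equation}
even when $f$ is restricted to have rational coefficients.

\begin{Th}\label{clt}
Suppose that Assumptions 1--3 hold, and fix $f$ and $J$. Then $T_1(f),\dots,T_J(f)$ converge jointly to independent normal variables, both under $Q$ and under \eqref{model}. The limit of $T_j(f)$ is $N(0,2j)$ under $Q$ and $N(\varrho(f)^j,2j)$ under \eqref{model}.
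\end{Th}

The envelope in Theorem \ref{main} is approached by the statistics $\sum_{j\le J}\varrho(f)^jT_j(f)/(2j)$, which depend on the alternative. The threshold can be reached without this information. Enumerate the nonconstant rational polynomials as $f_1,f_2,\dots$, and take any integers $J_n\to\infty$. Let $\phi_n^*$ reject $H_0$ if, for some $i,j\le J_n$, the statistic $|T_j(f_i)|$ exceeds its conditional null quantile of order $1-a_{ij}$, where $a_{ij}=a2^{-i}/\{j(j+1)\}$.

\begin{Th}\label{adapt}
The test $\phi_n^*$ has level $a$ for every $n_1$, $n_2$, $p$ and every positive definite common covariance matrix. Under Assumptions 1--3 its power tends to one whenever $\kappa>1$.
\end{Th}

\subsection{Marginals of HCIZ measures}

The proof of Theorem \ref{lr} relies on the following estimate. An \emph{$\varepsilon$-grid} is a partition of $\mathbb R$ into consecutive intervals $I_b=[y_b,y_{b+1})$ of length $\varepsilon$. Given $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, the $b$-th \emph{block} is the index set $\{j:\lambda_j\in I_b\}$. We write $p_b$ for its size and $w_{[b]}$ for the corresponding part of a vector $w$. Sums over $b$ run over the nonempty blocks.

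\begin{Th}\label{flat}
Let $0\le\lambda_j\le C_1$, let $\Gamma$ be symmetric with $\|\Gamma\|\le C_1$, and let $w_0\ne0$. Suppose that the orthogonal $p\times p$ matrix $W$ has density proportional to $\exp\{n\tr(\Lambda W\Gamma W^\T)\}$ with respect to Haar measure. Let $g$ be the continuous density of $Ww_0$ on the sphere of radius $\|w_0\|$. Then for every $\varepsilon$-grid with $\varepsilon\le1$,
\[
|\log g(w)-\log g(w')|\le Cn\sqrt\varepsilon\qquad\text{whenever }\ \|w_{[b]}\|=\|w'_{[b]}\|\text{ for all }b.
\]
The constant $C$ depends only on $C_1$.
\end{Th}

\section{Examples}

\subsection{Comparison with the Fisher matrix}

Let $c<1$. Then $\uF(\{0\})=1-c$, while $\nu(\{0\})=0$ because \eqref{nu} is bounded for $z<0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fisher}
\kappa\ge v(1/c-1),
\end{equation}
with equality only if $d\nu/d\uF$ is constant on $(0,\infty)$. With $\ell=d_1/d_2$ and $c_k=c/\pi_k$, the right side equals one exactly when $(\ell-1)^2=c_2\ell^2+c_1$. For $c_2<1$ the roots are
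\[
\ell=\frac{1\pm\sqrt{c_1+c_2-c_1c_2}}{1-c_2},
\]
which are the critical values for the Fisher matrix \citep{wangyao}. Thus the Fisher matrix uses only the part of $\chi^2$ that comes from the null space of $G$.

\subsection{Two spikes with a common eigenvector}

Suppose that $\Sigma_1$ and $\Sigma_2$ agree except that a common eigenvector has eigenvalues $\alpha_1$ and $\alpha_2$. Then $\mu=\delta_\alpha$ with $\alpha=\pi_1\alpha_1+\pi_2\alpha_2$. If $\psi'(\alpha)<0$, then
\[
\kappa=\frac{\pi_1\pi_2(\alpha_1-\alpha_2)^2}{\alpha^2}\bigg\{\int_{(0,\infty)}\frac{d\uF(\lambda)}{|1+\alpha\um(\lambda+i0)|^4}-1\bigg\}.
\]
For $H=\delta_1$, the substitution $-1/\um=1+\sqrt c\,e^{i\theta}$ gives
\[
\kappa=\frac{\pi_1\pi_2(\alpha_1-\alpha_2)^2}{c-(\alpha-1)^2}.
\]
Take, for instance, $n_1=n_2=p/2$, $\alpha_1=2.4$ and $\alpha_2=1.5$. Both spikes are below their critical value $1+\sqrt2$, the pooled spike $1.95$ is below its critical value $2$, and no nontrivial linearly invariant test exists. Nevertheless $\kappa=27/13$, so $\phi_n^*$ is consistent.

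\subsection{A difference in a generic direction}

A typical unit vector $u$ has $\mu=H$. By \eqref{mp}, the right side of \eqref{nu} is then $\um(c-1-z\um)/c$. Put $k(z)=z\um(z)+(1-c)/2$, and let $\rho$ be the density of $\uF$ on $(0,\infty)$. On the positive axis, $d\nu/d\uF=-2\Re k/c$ and $\Im k=\pi\lambda\rho$. The function $k$ is bounded, with $k(0-)=-|1-c|/2$ and $k(\infty)=-(1+c)/2$. Cauchy's formula for $k^3$ therefore yields
\[
\chi^2=\frac{(1+c)^3-|1-c|^3}{6c^2}-1+\frac{4\pi^2}{3c^2}\int_0^\infty\lambda^2\rho(\lambda)^3\,d\lambda.
\]
This equals $1/c$ for $H=\delta_1$. It is positive for every $H$, also when $p>n_1+n_2$.

\section{Proof of Theorem \ref{flat}}

For $w$ on the sphere and symmetric $X$, let
\[
\Psi_w(X)=\frac1n\log\int_{\{W:\,Ww_0=w\}}\exp\{n\tr(XW\Gamma W^\T)\}\,dW,
\]
where $dW$ is the invariant probability measure on the indicated coset. Then $g(w)$ is proportional to $\exp\{n\Psi_w(\Lambda)\}$. The function $\Psi_w$ is convex, and $\Psi_{Rw}(X)=\Psi_w(R^\T XR)$ for orthogonal $R$. Fix $w$ and let $N$ be the gradient of $\Psi_w$ at $\Lambda$. It is an average of matrices $W\Gamma W^\T$, so $\|N\|\le C_1$. By convexity,
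\begin{equation}\label{convex}
\Psi_{Rw}(\Lambda)-\Psi_w(\Lambda)\ge\tr N(R^\T\Lambda R-\Lambda).
\end{equation}
If $\Psi_w$ were invariant under all rotations, $N$ would be a monotone function of $\Lambda$ \citep{lewis}. We show that invariance under the rotations fixing $w$ is almost as good.

\medskip\noindent\textbf{Alignment of $N$ and $\Lambda$.}
If $Rw=w$, the right side of \eqref{convex} is at most zero. A general $R$ is a product $R_1R_2$, where $R_1w=w$ and $R_2$ is the identity or a reflection in a hyperplane. Conjugation by $R_2$ changes $R_1^\T\Lambda R_1$ by a matrix of rank at most two and norm at most $C_1$. Hence $\tr N(R^\T\Lambda R-\Lambda)\le2C_1^2$ for all $R$. Order the $\lambda_j$ decreasingly and let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $N$. Choosing $R$ to align the eigenbases gives
\[
\sum_j\lambda_j\theta_j-\tr N\Lambda\le2C_1^2.
\]
Let $\Pi_y$ be the projection onto the coordinates with $\lambda_j>y$, and let $k(y)$ be its rank. The left side above equals $\int_{\mathbb R}\delta(y)\,dy$, where $\delta(y)=\sum_{j\le k(y)}\theta_j-\tr N\Pi_y$. The function $\theta(y)=\theta_{\max\{k(y),1\}}$ is nondecreasing, $|\theta(y)|\le C_1$, and
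\begin{equation}\label{loss}
\delta(y)=\tr\{(N-\theta(y))_+(I-\Pi_y)\}+\tr\{(N-\theta(y))_-\Pi_y\},\qquad\int\delta(y)\,dy\le2C_1^2.
\end{equation}
Here $X_\pm$ are the positive and negative parts of $X$.

\medskip\noindent\textbf{Oscillation within blocks.}
Let $N_b$ be the principal submatrix of $N$ on block $b$, and put $\osc N_b=\lambda_{\max}(N_b)-\lambda_{\min}(N_b)$. Evaluating the traces in \eqref{loss} on extreme eigenvectors of the $N_b$, we get
\[
\sum_{b:\,y_{b+1}\le y}\{\lambda_{\max}(N_b)-\theta(y)\}_++\sum_{b:\,y_b>y}\{\theta(y)-\lambda_{\min}(N_b)\}_+\le\delta(y).
\]
For $\eta>0$, the monotonicity of $\theta$ gives
\begin{align*}
\osc N_b\le\theta(y_{b+1}+\eta)-\theta(y_b-\eta)&+\frac1\eta\int_{y_{b+1}}^{y_{b+1}+\eta}\{\lambda_{\max}(N_b)-\theta(y)\}_+\,dy\\
&+\frac1\eta\int_{y_b-\eta}^{y_b}\{\theta(y)-\lambda_{\min}(N_b)\}_+\,dy.
\end{align*}
A point belongs to at most $2+2\eta/\varepsilon$ of the intervals $[y_b-\eta,y_{b+1}+\eta]$. Summing over $b$ with $\eta=\sqrt\varepsilon$, we obtain
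\begin{equation}\label{osc}
\sum_b\osc N_b\le2C_1(2+2\eta/\varepsilon)+2C_1^2/\eta\le C\varepsilon^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
If $w'$ has the same block norms as $w$, then $w'=Rw$ for a block diagonal $R$ whose blocks are reflections or identities. Each block of $R^\T\Lambda R-\Lambda$ has trace zero, rank at most two and norm at most $\varepsilon$. By \eqref{convex} and \eqref{osc},
\[
\Psi_{w'}(\Lambda)-\Psi_w(\Lambda)\ge-\varepsilon\sum_b\osc N_b\ge-C\sqrt\varepsilon.
\]
Exchanging $w$ and $w'$ completes the proof.\qed

\section{Proof of Theorems \ref{clt} and \ref{adapt}}

We use two known results.

\medskip
1. Let the columns of $Y$ be independent $N(0,\Sigma)$ vectors, and let Assumptions 1 and 2 hold. Then $\|G\|$ is bounded by a constant with probability tending to one. The spectral distribution of $G$ converges in probability to $\uF$, which has a density on $(0,\infty)$ \citep{baisilv}. Moreover, for $S=YY^\T/n$, $z\in\mathbb C^+$ and nonrandom bounded vectors $w_0$,
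\begin{equation}\label{iso}
w_0^\T(S-z)^{-1}w_0+z^{-1}w_0^\T\{I+\um(z)\Sigma\}^{-1}w_0\to0
\end{equation}
in probability \citep{bmp,rubio}.

2. Let $A$ and $B$ be nonrandom symmetric $n\times n$ matrices with bounded norms, convergent spectral distributions, $\tr A=\tr B=0$ and $\tr A^2=\tr B^2=n$. If $V$ is Haar, the variables $\tr(VAV^\T B)^j$, $j\le J$, centred at their means, converge jointly to independent $N(0,2j)$ variables. This is the real second order freeness of $VAV^\T$ and $B$, proved by \cite{mp}. In their covariance formula for alternating centred words, $j$ rotations and $j$ reflections contribute one each.

\medskip\noindent\textbf{Three laws.}
Regard $P$ and $Q$ as joint laws of the Haar matrix $O$ and the observed matrix, which we again call $Y$. Let $P_0$ be the joint law under which, given $O$, all columns are independent $N(0,O\Sigma O^\T)$ vectors. Define
\[
Z=\Sigma^{-1/2}O^\T Y,\qquad x=Z^\T u,\qquad D=\diag(d_{1n}I_{n_1},d_{2n}I_{n_2}).
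\]
Under all three laws $O$, $x$ and $(I-uu^\T)Z$ are independent, and only the law of $x$ varies. It is $N(0,I)$ under $P_0$, $N(0,D)$ under $P$, and the rotation average of $N(0,D)$ under $Q$. Let $\ell$ be the density of $N(0,D)$ with respect to $N(0,I)$, and let $\bar\ell(r)$ be its average on the sphere of radius $r$. Then
\begin{equation}\label{dens}
\frac{dP}{dP_0}=\ell(x),\qquad\frac{dQ}{dP_0}=\bar\ell(\|x\|).
\end{equation}

For a standard normal vector $g$, the ratio $\tau=g^\T Dg/\|g\|^2$ is independent of $\|g\|$. So under $Q$ the law of $x$ is the mixture of $N(0,\tau I)$ over $\tau$. Given $O$ and $\tau$, all columns of $Y$ are then independent and normal with covariance $O\Sigma^{1/2}\{I+(\tau-1)uu^\T\}\Sigma^{1/2}O^\T$. This proves the first assertion of Theorem \ref{lr}. Since $\tr D=n$, we have $\tau=1+O_p(n^{-1/2})$. The density of $N(0,\tau I)$ with respect to $N(0,I)$ has second moment $\{1-(\tau-1)^2\}^{-n/2}$ for $|\tau-1|<1$. Hence $Q$ is contiguous with respect to $P_0$.

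Write $Y=\sqrt n\,U\Delta V^\T$, where $U$ and $V$ are orthogonal and $\Delta$ is a nonnegative diagonal $p\times n$ matrix. Lebesgue measure for $Y$ is the image of a product measure under which $U$ and $V$ are Haar, and we lift the three laws to these variables. Put
\begin{equation}\label{xi}
\Lambda=\Delta\Delta^\T,\qquad W=U^\T O,\qquad w_0=\Sigma^{-1/2}u,\qquad w=Ww_0,\qquad\xi=\sqrt n\,\Delta^\T w.
\end{equation}
Then $x=V\xi$ and $\xi_j=\sqrt{n\lambda_j}\,w_j$. We set $\lambda_j=\xi_j=0$ for $j>\min(p,n)$. Under $P_0$, the matrices $U$ and $V$ are Haar and independent of each other and of $(\Lambda,W)$. Given $\Lambda$, the matrix $W$ has the law in Theorem \ref{flat} with $\Gamma=-\Sigma^{-1}/2$. By \eqref{dens}, $U$ and $V$ remain Haar and independent of $(\Lambda,W)$ under $Q$, and $(\Lambda,W)$ has the same law under $P$ and $Q$.

Under $P_0$, the Stieltjes transform of $n^{-1}\sum_j\xi_j^2\delta_{\lambda_j}$ is $n^{-1}x^\T(G-z)^{-1}x$, which has the law of $w_0^\T\{I+z(S-z)^{-1}\}w_0$ with $S$ as in \eqref{iso}. It therefore converges to the right side of \eqref{nu}. The total mass $\|x\|^2/n$ tends to one. Thus $\nu$ is a probability measure, and
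\begin{equation}\label{weak}
\frac1n\sum_{j\le n}\delta_{\lambda_j}\to\uF,\qquad\frac1n\sum_{j\le n}\xi_j^2\delta_{\lambda_j}\to\nu
\end{equation}
weakly in probability under $P_0$. By contiguity, \eqref{weak} also holds under $Q$, and hence under $P$.

\begin{Lemma}\label{words}
Let $A$ and $B$ be nonrandom symmetric matrices with trace zero and bounded norms. Let $V$ be Haar and $A^\circ=VAV^\T$. Say that $B$ and nonrandom bounded vectors have type $B$, and that $A^\circ$ and the images of such vectors under $V$ have type $A$. Inner products of vectors of opposite types are $o_p(1)$. If $X_1,\dots,X_l$ alternate between $A^\circ$ and $B$, where $l\ge1$ is fixed, and $h$ has the type opposite to $X_l$, then $g^\T X_1\cdots X_lh=o_p(1)$ for $g$ of either type.
\end{Lemma}

\begin{proof}
The first claim is clear. Conjugation by $V^\T$ exchanges the types, so we may assume that $h$ is nonrandom. Reveal $g$ first, and then
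\[
h_1=V^\T h,\qquad h_2=VAh_1,\qquad h_3=V^\T Bh_2,\qquad\dots
\]
in turn. At each stage $V$ is known on a subspace of bounded dimension, and it is conditionally Haar between the orthogonal complements of that subspace and its image. Suppose that the vector to which $V$ or $V^\T$ is applied has projection $o_p(1)$ on the known subspace, as is true of $h$. Then the result is, up to $o_p(1)$, a bounded multiple of a conditionally uniform unit vector $e$ in the complement. The next vector, a multiple of $Ae$ or $Be$ up to $o_p(1)$, has projection $o_p(1)$ on the previously known subspace by uniformity, and on $e$ because the trace is zero. So the supposition persists. Finally, $X_1\cdots X_lh$ equals $h_i$ or $Bh_i$ for an even $i$, and is therefore asymptotically orthogonal to $g$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{clt}.}
Under $Q$ the claim follows from \eqref{weak} and the second result above, applied conditionally on $\Lambda$. This also shows that the conditional null law of $(T_j(f))_{j\le J}$ converges in probability to the same normal law. That conditional law is a function of $\Lambda$, so its convergence holds under $P$ as well.

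The matrix $G$ has the same law under \eqref{model} as under $P$. Work under $P$, and put $A=A_f$ and $e=x/\|x\|$. By \eqref{weak} and the law of large numbers,
\begin{equation}\label{ab}
(e^\T Ae)(e^\T Be)\to\varrho(f)\quad\text{in probability}.
\end{equation}
Let $e'$ be an independent uniform unit vector, let $R$ be the reflection that exchanges $e$ and $e'$, and put $A^\circ=RAR$. This is the matrix $A_f$ computed from $YR$, which has law $Q$. Given $x$, the pair $(A^\circ,e')$ is invariant under simultaneous rotation. So Lemma \ref{words} applies conditionally, with $e'$ of type $A$ and $e$ of type $B$. It remains to prove that
\begin{equation}\label{shift}
\tr(AB)^j-\tr(A^\circ B)^j\to\varrho(f)^j\quad\text{in probability}.
\end{equation}

Let $\Pi'=ee^\T+e'e'^\T+o_p(1)$ be the projection onto the span of $e$ and $e'$, and let $\Pi=I-\Pi'$. Insert $\Pi+\Pi'$ after each factor in both traces. Since $R\Pi=\Pi$, the two terms containing only $\Pi$ are equal. Every other term is the trace of a product of matrices
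\[
\Pi'X_1\Pi X_2\Pi\cdots\Pi X_l\Pi'
\]
with alternating letters. Those with $l\ge2$ are $o_p(1)$. Indeed, replacing $A$ by $A^\circ$ changes such a matrix only by factors $R$ at its ends, so consider the letters $A^\circ$ and $B$, and apply the word to $h\in\{e,e'\}$. If $h$ has the type opposite to $X_l$, Lemma \ref{words} allows us to remove the factors $\Pi$ from right to left, and the last projection $\Pi'$ gives $o_p(1)$. If $h$ has the type of $X_l$, then $\Pi X_lh$ is a vector of that type up to $o_p(1)$, and the same argument applies to $X_1,\dots,X_{l-1}$.

For $l=1$, the lemma gives, up to $o_p(1)$,
\[
\Pi'B\Pi'=(e^\T Be)ee^\T,\qquad\Pi'A^\circ\Pi'=(e^\T Ae)e'e'^\T,\qquad\Pi'A\Pi'=(e^\T Ae)ee^\T.
\]
Since $e^\T e'=o_p(1)$, \eqref{shift} follows from \eqref{ab}.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{adapt}.}
The level is at most $\sum_{i,j}a_{ij}=a$. If $\kappa>1$, \eqref{var} provides an $i$ with $|\varrho(f_i)|>1$. By Theorem \ref{clt} and the convergence of the conditional quantiles, the lower limit of the power is at least
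\[
\Phi\big(|\varrho(f_i)|^j/\sqrt{2j}-z_{a_{ij}/2}\big)
\]
for each fixed $j$. As $j\to\infty$ we have $z_{a_{ij}/2}=O(\sqrt{\log j})$, so this bound tends to one.\qed

\section{Proof of Theorems \ref{main} and \ref{lr}}

We need two lemmas. The first is proved in the Appendix.

\begin{Lemma}\label{six}
Under Assumptions 1, 2 and 4, $\sum_j\xi_j^6=O_p(n)$ under $P_0$.
\end{Lemma}

The cosine of the angle between two independent uniform directions in $\mathbb R^m$ has density
\[
\mathsf f_m(r)=e^{O(1/m)}\sqrt{\frac{m-3}{2\pi}}\,(1-r^2)^{(m-3)/2},\qquad |r|<1,\quad m\ge4,
\]
where the first factor does not depend on $r$. The next lemma will be applied once to the two samples and once to the spectral blocks.

\begin{Lemma}\label{spheres}
Let $r_i$ be finitely many independent variables with densities $\mathsf f_{m_i}$, $m_i\ge4$. Let $\gamma_i\ge0$ satisfy $0<\sum\gamma_i\le1$, and put $k^{-1}=\sum\gamma_i^2/(m_i-3)$. The density of $q=\sum\gamma_ir_i$ is at most
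\[
\exp\Big(C\sum m_i^{-1}\Big)\sqrt{\frac k{2\pi}}\,(1-q^2)^{k/2}.
\]
\end{Lemma}

\begin{proof}
For each integer $l\ge1$, the Jensen and Cauchy--Schwarz inequalities give
\[
q^{2l}\le\Big(\sum\gamma_i|r_i|^l\Big)^2\le k^{-1}\sum(m_i-3)r_i^{2l}.
\]
Expand $\log(1-r_i^2)$ and use this bound for $l\ge2$. The joint density of the $r_i$ is then at most
\[
\exp\Big(C\sum m_i^{-1}-\frac k2\sum_{l\ge2}\frac{q^{2l}}l\Big)
\]
times the joint density of independent $N(0,1/(m_i-3))$ variables. Under the latter law $q$ is $N(0,1/k)$, which supplies the term $l=1$.
\end{proof}

\noindent\textbf{The reference law.}
Take $C_1\ge C_0$ such that $\|\Lambda\|\le C_1$ with probability tending to one. Consider an $\varepsilon$-grid, which may depend on $\Lambda$. Condition on $\Lambda$, with $\|\Lambda\|\le C_1$, and on the norms $\|w_{[b]}\|$. Under the \emph{reference law} the $w_{[b]}$ are independent and uniform on their spheres. By Theorem \ref{flat},
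\begin{equation}\label{dom}
\text{the conditional law of $w$ under $P_0$ is at most $e^{Cn\sqrt\varepsilon}$ times the reference law.}
\end{equation}
For $j$ in block $b$ put $\tilde\xi_j=\sqrt{n\max(y_b,0)}\,w_j$. Under the reference law the $\tilde\xi_{[b]}$ are also independent and uniform on spheres. The vector $\tilde\xi$ vanishes on the block with $0\in I_b$, and
\begin{equation}\label{round}
|\tilde\xi_j|\le|\xi_j|,\qquad\|\xi-\tilde\xi\|^2\le\sum_j(\xi_j^2-\tilde\xi_j^2)\le C_0n\varepsilon.
\end{equation}

\noindent\textbf{Truncation of the likelihood ratio.}
Assume the hypotheses of Theorem \ref{lr}, and put
\[
s=1+\chi^2,\qquad\beta=\frac v{1+v}.
\]
Then $(1+v)(1-\beta s)=1-\kappa$, so $\beta s<1$.

For fixed $\varepsilon$ and the grid $y_b=b\varepsilon$, we claim that under $P$
\begin{equation}\label{profile}
\sum_b\frac{\|\tilde\xi_{[b]}\|^4}{np_b}\le s+o_p(1).
\end{equation}
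The term $b=0$ vanishes. If $b\ge1$ and $\uF(I_b)>0$, then by \eqref{weak} the $b$-th term is at most $\nu(I_b)^2/\uF(I_b)+o_p(1)$, and $\nu(I_b)^2/\uF(I_b)\le\int_{I_b}\varphi^2d\uF$. If $\uF(I_b)=0$, H\"older's inequality bounds the term by $(n^{-1}\sum\xi_j^6)^{2/3}(p_b/n)^{1/3}$. This is $o_p(1)$ by Lemma \ref{six} and contiguity. Hence \eqref{profile} holds, and it continues to hold for some sequence $\varepsilon=\varepsilon_n\to0$ with $\varepsilon_n\ge1/\log n$. We use this sequence for the rest of the section.

Let $\bar L(\Lambda)=E_{P_0}\{\bar\ell(\|\xi\|)\mid\Lambda\}$. For a constant $M$ and a sequence $\delta_n\to0$, let $\mathcal G$ be the event that
\begin{gather*}
\|\Lambda\|\le C_1,\qquad\big|\|\xi\|^2/n-1\big|\le\delta_n,\qquad\sum_j\xi_j^6\le Mn,\\
\sum_b\frac{\|\tilde\xi_{[b]}\|^4}{np_b}\le s+\delta_n,\qquad\bar\ell(\|\xi\|)\le n,\qquad\bar L(\Lambda)\ge1/n.
\end{gather*}
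It depends only on $\Lambda$ and the $|w_j|$. The last two conditions hold with probability tending to one under $Q$, and so under $P$. This follows from $P_0(\bar\ell>n)\le1/n$, contiguity, and $Q(\bar L<1/n)\le1/n$. Split $x=(x_{(1)},x_{(2)})$ according to the samples, and let
\[
\mathcal A=\big\{x:\ \big|\|x_{(k)}\|^2/n-\pi_kd_k\big|\le\delta_n,\ k=1,2\big\}.
\]
If $\delta_n$ decreases slowly enough, then $\liminf_nP(\mathcal G,\,x\in\mathcal A)\to1$ as $M\to\infty$.

Put $h(x)=\ell(x)/\bar\ell(\|x\|)$ and $h_{\mathcal A}=hI_{\mathcal A}$. The likelihood ratio of the observed data and its truncation are
\[
L=E_Q\{h(V\xi)\mid\Lambda,V\},\qquad\tilde L=E_Q\{h_{\mathcal A}(V\xi)I_{\mathcal G}\mid\Lambda,V\}.
\]
We have $\tilde L\le L$ and $E_Q\tilde L=P(\mathcal G,\,x\in\mathcal A)$. The main step is to prove that, for every $M$,
\begin{equation}\label{second}
\limsup_nE_Q\tilde L^2\le(1-\kappa)^{-1/2}=e^{\sigma^2}.
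\end{equation}

\noindent\textbf{Reduction to an overlap.}
Let $w$ and $w'$ be conditionally independent copies given $\Lambda$ under $Q$, and mark the quantities computed from $w'$ with a prime. Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation restricted to $\mathcal G\cap\mathcal G'$, without renormalization. Then
\[
E_Q\tilde L^2=\mathbb E_*\mathcal J,\qquad\mathcal J=E_V\{h_{\mathcal A}(V\xi)h_{\mathcal A}(V\xi')\}.
\]
For fixed $\|\xi\|$ and $\|\xi'\|$, the quantity $\mathcal J$ is a function of
\[
q=\frac{\xi^\T\xi'}{\|\xi\|\,\|\xi'\|},
\]
and it is continuous because translations are continuous in $L^2$ of the orthogonal group. Draw $x$ and $x'$ independently from the subprobability density $h_{\mathcal A}$ on the two spheres. Their cosine has density $\mathcal J\,\mathsf f_n(q)$. On the other hand, $h_{\mathcal A}$ depends only on $\|x_{(1)}\|$ and $\|x_{(2)}\|$. Given these norms for $x$ and $x'$, the cosine is as in Lemma \ref{spheres}, with
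\[
m_i=n_i,\qquad\gamma_i=\frac{\|x_{(i)}\|\,\|x'_{(i)}\|}{\|x\|\,\|x'\|}=\pi_id_i+o(1),\qquad i=1,2.
\]
Since $\sum\pi_id_i^2=1+v$, we have $k/n\to1/(1+v)$ uniformly. Dividing by $\mathsf f_n(q)$ gives
\begin{equation}\label{J}
\mathcal J\le\frac{1+o(1)}{\sqrt{1+v}}\,(1-q^2)^{-(\beta+o(1))n/2},
\end{equation}
uniformly in $|q|<1$. Also $\mathcal J\le e^{Cn}$, because $|\log\ell(x)|\le Cn$ for $\|x\|^2\le2n$.

\medskip\noindent\textbf{Two large deviation bounds.}
Put $\Upsilon=n^{-1}\sum_j\xi_j^2\xi_j'^2$. We show that for every fixed $y\in(0,1)$ and $\delta>0$,
\begin{align}
\mathbb P_*(|q|\ge y)&\le e^{o(n)}(1-y^2)^{n/(2s)},\label{ld1}\\
\mathbb P_*(\Upsilon>s+\delta)&\le e^{-c_\delta n}\quad\text{for some $c_\delta>0$ and all large $n$}.\label{ld2}
\end{align}
Given $\Lambda$, the law of $w$ under $Q$ has density $\bar\ell/\bar L$ with respect to its law under $P_0$. This is at most $n^2$ on $\mathcal G$. By \eqref{dom}, at the cost of a factor $e^{o(n)}$ we may therefore assume that $w$ and $w'$ follow independent reference laws, with block norms compatible with $\mathcal G$.

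For \eqref{ld1}, let $\gamma_b=\|\tilde\xi_{[b]}\|\|\tilde\xi'_{[b]}\|/(\|\tilde\xi\|\|\tilde\xi'\|)$, and for $\gamma_b>0$ let $r_b$ be the cosine between $w_{[b]}$ and $w'_{[b]}$. By the Cauchy--Schwarz inequality,
\[
\sum_b\gamma_b\le1,\qquad\sum_b\frac{\gamma_b^2}{p_b}\le\frac{s+o(1)}n.
\]
There are $O(\log n)$ blocks. Those with $p_b<\sqrt n$ have total size $o(n)$, so the sum of their $\gamma_b$ is $o(1)$, again by the Cauchy--Schwarz inequality. In view of \eqref{round},
\[
q=\sum_{b:\,p_b\ge\sqrt n}\gamma_br_b+o(1)
\]
uniformly. Lemma \ref{spheres} applies with $n/(s+o(1))\le k\le Cn$, and \eqref{ld1} follows.

For \eqref{ld2}, take a large constant $K$ and put $\zeta_j=\min(\tilde\xi_j^2,K)$. On $\mathcal G$, \eqref{round} gives
\[
\frac1n\sum_j(\xi_j^2-\zeta_j)^2\le\frac{2M}K+2KC_0\varepsilon_n,\qquad\frac1n\sum_j\xi_j^4\le M^{2/3}.
\]
So $K$ can be chosen such that $\Upsilon\le n^{-1}\sum\zeta_j\zeta_j'+\delta/2$ on $\mathcal G\cap\mathcal G'$ for large $n$. The reference law is invariant under permutations within blocks. Under independent uniform permutations of the blocks of $w$, the mean of $n^{-1}\sum\zeta_j\zeta'_j$ is at most
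\[
\sum_b\frac{\|\tilde\xi_{[b]}\|^2\|\tilde\xi'_{[b]}\|^2}{np_b}\le s+\delta_n.
\]
A transposition changes $\sum\zeta_j\zeta'_j$ by at most $K^2$. Exposing the permutations one value at a time and applying Azuma's inequality proves \eqref{ld2}.

\medskip\noindent\textbf{The second moment.}
Fix $\delta>0$ with $(\beta+\delta)(s+\delta)<1$. Take $y_0>0$ so small that $(\beta+\delta)y_0^2<c_\delta$ and $\beta/(1-y_0^2)<\beta+\delta$.

The region $|q|>y_0$ contributes $o(1)$ to $\mathbb E_*\mathcal J$. To see this, choose $y_1<1$ so close to one that \eqref{ld1} and $\mathcal J\le e^{Cn}$ dispose of $|q|\ge y_1$. Since $\beta<1/s$, we can cut $[y_0,y_1]$ into finitely many intervals $[y,y']$ with $(1-y^2)^{1/s}<(1-y'^2)^\beta$. By \eqref{J} and \eqref{ld1}, each of them contributes an exponentially small amount.

For $|q|\le y_0$ and large $n$, \eqref{J} gives
\[
\mathcal J\le\frac{1+o(1)}{\sqrt{1+v}}\exp\{(\beta+\delta)nq^2/2\}.
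\]
By \eqref{ld2}, the part of this region where $\Upsilon>s+\delta$ contributes $o(1)$. On the remaining part, drop the restriction on $q$ and condition on $\Lambda$ and all $|w_j|$ and $|w'_j|$. The law of $W$ given $\Lambda$ is invariant under sign changes of its rows, under $Q$ as well as under $P_0$. Hence the signs of the nonzero products $\xi_j\xi'_j$ are independent and symmetric. With an independent standard normal variable $g$, the bound $\cosh t\le e^{t^2/2}$ gives for the conditional expectation
\[
Ee^{(\beta+\delta)nq^2/2}=Ee^{gq\sqrt{(\beta+\delta)n}}\le Ee^{g^2(\beta+\delta)\Upsilon(1+o(1))/2}\le\{1-(\beta+\delta)(s+\delta)\}^{-1/2}+o(1).
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $\limsup E_Q\tilde L^2\le\{(1+v)(1-\beta s)\}^{-1/2}$. This is \eqref{second}.

\medskip\noindent\textbf{Proof of Theorem \ref{lr}.}
Fix $f$ and $J$. Write $\varrho=\varrho(f)$ and $T=(T_j(f))_{j\le J}$, and let $T_\infty$ have the limiting law of $T$ under $Q$. The ratio of the two limiting densities in Theorem \ref{clt} is
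\[
R(t)=\exp\Big(\sum_{j\le J}\frac{\varrho^jt_j}{2j}-\frac{\sigma_{f,J}^2}2\Big),\qquad\sigma_{f,J}^2=\sum_{j\le J}\frac{\varrho^{2j}}{2j}.
\]
Let $R_K=\min(R,K)$. Then $E_QR_K(T)^2\to ER_K(T_\infty)^2$, and
\[
E_Q\{LR_K(T)\}=E_PR_K(T)\to E\{R(T_\infty)R_K(T_\infty)\}\ge ER_K(T_\infty)^2.
\]
Put $\epsilon_M=\limsup_nE_Q(L-\tilde L)$. By \eqref{second},
\[
\limsup_nE_Q\{\tilde L-R_K(T)\}^2\le e^{\sigma^2}-ER_K(T_\infty)^2+2K\epsilon_M.
\]
Since $\epsilon_M\to0$ as $M\to\infty$, it follows that
\[
\limsup_nE_Q|L-R_K(T)|\le\{e^{\sigma^2}-ER_K(T_\infty)^2\}^{1/2}.
\]
As $K\to\infty$, $ER_K(T_\infty)^2\to\exp(\sigma_{f,J}^2)$. By \eqref{var}, $\sigma_{f,J}^2$ can be made arbitrarily close to $\sum_j\kappa^j/(2j)=\sigma^2$. Along such choices the last bound tends to zero, and $R_K(T_\infty)$ converges in law to the exponential of a $N(-\sigma^2/2,\sigma^2)$ variable. This is therefore the limiting law of $L$. Mutual contiguity follows from Le Cam's first lemma.\qed

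\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
Trivially $\mathcal E_n(a)\ge a$. If $\varrho(f)\ne0$, consider the test that rejects when $\sum_{j\le J}\varrho(f)^jT_j(f)/(2j)$ exceeds its conditional null quantile of order $1-a$. It is invariant and has level $a$. By Theorem \ref{clt} its power tends to $\Phi(\sigma_{f,J}-z_a)$. By \eqref{var}, the supremum of $\sigma_{f,J}$ is infinite if $\kappa\ge1$, and equals $\sigma$ otherwise. This proves (i) and the lower bound on $\mathcal E_n(a)$ in (ii).

Conversely, a test $\phi$ of level $a$ has $E_Q\phi\le a$, because $Q$ is a mixture of null distributions. Its smallest power over $O$ is at most $E_P\phi$, and for every $t>0$,
\[
E_P\phi\le ta+E_Q(L-t)_+=ta+1-E_Q\min(L,t).
\]
Take $t=\exp(\sigma z_a-\sigma^2/2)$. By Theorem \ref{lr}, the right side tends to $\Phi(\sigma-z_a)$.\qed

\section{Appendix}

This appendix proves Lemma \ref{six}. We first obtain delocalization up to logarithms by a resolvent argument of the kind used for local laws; see \cite{ky}. We then remove the logarithms with Theorem \ref{flat}.

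By monotone convergence and compactness, there is an $\eta_0>0$ such that $c\int t^2/(|t-\omega|^2+\eta_0^2)\,dH(t)>1$ for all $\omega\in\mathcal K$. This function of $\omega\in\mathbb C$ is continuous, and its empirical version converges to it locally uniformly. Hence there is a $\delta_0>0$ such that, for large $n$,
\begin{equation}\label{away}
\min\Big\{\frac1n\sum_i\frac{t_i^2}{|t_i-\omega|^2},\ c\int\frac{t^2\,dH(t)}{|t-\omega|^2}\Big\}\ge1+\delta_0\qquad\text{if }\operatorname{dist}(\omega,\mathcal K)\le\delta_0.
\end{equation}
We may take $\Sigma$ diagonal. Under $P_0$ the rows $Z_i$ of $Z$, written as columns, are independent standard normal vectors, and $G=n^{-1}\sum_it_iZ_iZ_i^\T$. Let $v_j$ be the eigenvectors of $G$ and put $\xi_{ij}=v_j^\T Z_i$, so that $\xi_j=\sum_iu_i\xi_{ij}$.

\subsection{Local averages}

For $z\in\mathbb C^+$ with $\eta=\Im z$, let
\[
m=\frac1n\tr(G-z)^{-1},\qquad\mathcal N=\mathcal N(z)=\sum_{j\le n}\frac{\eta^2}{|\lambda_j-z|^2}=n\eta\Im m.
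\]
We claim that, with probability tending to one,
\begin{equation}\label{local}
\sum_{j\le n}\frac{\eta^2\xi_{ij}^2}{|\lambda_j-z|^2}\le C\mathcal N(z)\qquad\text{for all $i$ with $t_i\in\mathcal K$ and all $z$ with $\mathcal N(z)\ge\log^6n$}.
\end{equation}
Put $G_i=G-t_iZ_iZ_i^\T/n$ and $q_i=n^{-1}Z_i^\T(G_i-z)^{-1}Z_i$. Let $g_{ik}$ be the coordinates of $Z_i$ in an eigenbasis of $G_i$, ordered by eigenvalue. For each $i$ they are independent standard normal variables. By a union bound, with probability tending to one,
\[
\Big|\sum_{k\in\mathcal I}(g_{ik}^2-1)\Big|\le C\sqrt{|\mathcal I|}\,\log n
\]
for all $i\le p$ and all sets $\mathcal I$ of consecutive indices. We work on this event.

The function $f(y)=\eta/(y-z)$ satisfies $|f|\le1$ on $\mathbb R$. For $r\in(0,1)$, each of the sets $\{\Re f>r\}$, $\{-\Re f>r\}$ and $\{\Im f>r\}$ is an interval containing at most $\mathcal N/r^2$ eigenvalues of $G$. By interlacing, the count for $G_i$ differs by at most one. Integrating over $r$, we find for $\mathcal N\ge1$ that
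\[
n\eta\,|q_i-m|\le3\int_0^1\big\{1+C\log n\,\min(\sqrt n,\sqrt{2\mathcal N}/r)\big\}\,dr\le C\sqrt{\mathcal N}\log^2n.
\]
If $\mathcal N\ge\log^6n$, this gives $|q_i-m|\le C\Im m/\log n$. Since $|1+t_im|\ge t_i\Im m$, we get $1+t_iq_i=(1+o(1))(1+t_im)$, uniformly in $i$ and $z$. The Sherman--Morrison formula now yields
\[
1+zm=\frac1n\sum_i\frac{t_iq_i}{1+t_iq_i}=\frac1n\sum_i\frac{t_im}{1+t_im}+o(\Im m)\,\frac1n\sum_i\frac{t_i}{|1+t_im|^2}.
\]
Multiply by $\bar m$, take imaginary parts and divide by $\Im m$. With $\omega=-1/m$ and $\Theta=n^{-1}\sum_it_i^2/|t_i-\omega|^2$, the result is
\[
\Theta\le1+o(1)\,\Theta/|m|.
\]
If $|m|\ge1/(2C_0)$, then $\Theta\le1+o(1)$. By \eqref{away}, $|1+t_im|=|m||t_i-\omega|\ge\delta_0/(2C_0)$ for $t_i\in\mathcal K$. If $|m|<1/(2C_0)$, then $|1+t_im|\ge1/2$. The left side of \eqref{local} equals $n\eta\Im q_i/|1+t_iq_i|^2$, so the claim follows.

\subsection{Coordinates and block norms}

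If $\lambda_j=0$, then $\xi_{ij}=0$. The positive eigenvalues are almost surely simple, so for $\lambda_j>0$ the quantity $\mathcal N(z)$ increases continuously from $1$ to $n$ along the vertical ray above $\lambda_j$. Apply \eqref{local} at the point where it equals $\log^6n$. This gives $\xi_{ij}^2\le C\log^6n$ whenever $u_i\ne0$.

Multiplying the $Z_i$ by independent random signs $\epsilon_i$ preserves their joint law and leaves $G$ unchanged. So we may replace $\xi_j$ by $\sum_i\epsilon_iu_i\xi_{ij}$. By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{sup}
\max_j\xi_j^2\le K_n:=\log^8n.
\end{equation}

Now take $\varepsilon=n^{-1/8}$ and $\eta=n^{-1/4}$. For an $\varepsilon$-grid and a standard Cauchy variable $X$, let
\[
\mathsf p_b(y)=\Pr(y+\eta X\in I_b),\qquad e_b=\sum_{j\le n:\,\lambda_j\notin I_b}\mathsf p_b(\lambda_j).
\]
The average of $\sum_be_b$ over translations of the grid is at most $nE\min(1,\eta|X|/\varepsilon)$. So we can choose the grid, as a function of $\Lambda$, such that $\sum_be_b\le Cn^{7/8}\log n$.

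Suppose that $\|\Lambda\|\le C_1$, and consider a nonempty block with $0\notin I_b$. For $\Re z\in I_b$ and $\Im z=\eta$ we have $\mathcal N(z)\ge n\eta^2/C\ge\log^6n$. Integrate \eqref{local} over these $z$, and use $\mathsf p_b\ge1/4$ on $I_b$. This gives
\[
\sum_{j:\,\lambda_j\in I_b}\xi_{ij}^2\le C(p_b+e_b)\qquad\text{whenever }u_i\ne0.
\]
By the Khinchin--Kahane inequality, the mean of $\|\xi_{[b]}\|^6$ over the signs is at most $C(p_b+e_b)^3$. Hence the blocks with $e_b\le p_b$ contribute $O_p(n)$ to $\sum_b\|\tilde\xi_{[b]}\|^6/p_b^2$. By \eqref{sup}, the other blocks contribute at most $K_n^3\sum_be_b=o(n)$. Therefore
\begin{equation}\label{blocks}
\sum_b\|\tilde\xi_{[b]}\|^6/p_b^2=O_p(n).
\end{equation}

\subsection{Proof of Lemma \ref{six}}

Let $F=\sum_j\min(\tilde\xi_j^2,K_n)^3$. Condition on $\Lambda$ and the block norms. By \eqref{sup}, we may assume that $\|\tilde\xi_{[b]}\|^2\le K_np_b$ for all $b$. Under the reference law, the mean of $F$ is at most $15\sum_b\|\tilde\xi_{[b]}\|^6/p_b^2$. As a function of $\tilde\xi$, $F$ has Lipschitz constant at most $6K_n^{5/2}\sqrt n$, and blocks of size one contribute constants. For $p_b\ge2$, the uniform law on a sphere in $\mathbb R^{p_b}$ with squared radius at most $K_np_b$ satisfies a logarithmic Sobolev inequality with constant $CK_n$. So does any product of such laws, and Gaussian concentration follows \citep[Chapter 5]{ledoux}. The reference probability of the event
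\[
F>15\sum_b\|\tilde\xi_{[b]}\|^6/p_b^2+n
\]
is thus at most $\exp\{-n/(CK_n^6)\}$. The factor in \eqref{dom} is only $\exp(Cn^{15/16})$, so the probability of this event also tends to zero under $P_0$. By \eqref{blocks}, $F=O_p(n)$. Finally, on the event \eqref{sup}, inequality \eqref{round} gives
\[
\sum_j\xi_j^6\le F+3K_n^2C_0n\varepsilon=O_p(n).
\]
This completes the proof.\qed

\end{document}
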